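# How well can hard uncertain convex inequalities be approximated? Separable constraints under box uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inequalities that are convex in the uncertain parameters are usually replaced by safe approximations, and little is known about how conservative these must be. We study this question for sums of $p$ terms, each a convex function $\varphi$ of one affine form. This class contains convex quadratic constraints, sums of hinge and squared hinge penalties, and geometric programming constraints. To every $\varphi$ we attach an index $\chi_\varphi(p)$, defined by one scalar inequality. Under box uncertainty, quadratic decision rules lose at most a factor $12\chi_\varphi(p)$ in the size of the box, whatever the number of uncertain parameters. They give a semidefinite program if $\varphi$ is piecewise linear, and otherwise on bounded data up to an additive tolerance. Conversely, under the nonuniform Gap Exponential Time Hypothesis, no method of size $p^k$ achieves the factor $\chi_\varphi(p^\gamma)/25$, where $\gamma>0$ depends only on $k$. For geometric programming both bounds have order $\log p/\log\log p$, and the factor is at most 4.8 for a million terms. We also show that a constant factor is attained when $\varphi''$ satisfies Muckenhoupt's $A_1$ condition, and is NP-hard to attain for every other $\varphi$.

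## 1 Introduction

Robust Optimization requires a constraint to hold for all parameters in an uncertainty set. If the constraint is convex in these parameters, checking it amounts to maximizing a convex function. One therefore settles for a safe approximation. Its quality is measured by its *conservativeness*: the factor by which the uncertainty set must be enlarged before the exact robust constraint implies the approximation (Ben-Tal et al., 2009).

Good guarantees exist for particular classes. They include quadratic constraints (Nesterov, 1998; Nemirovski et al., 1999; Ben-Tal et al., 2002) and linear matrix inequalities with low-rank interval perturbations (Ben-Tal and Nemirovski, 2002). For a general convex constraint accessed through an oracle, a box in $\mathbb R^L$ costs a factor of roughly $\sqrt L$; see Eisenbrand et al. (2026) and the references therein.

Roos et al. (2019) give a safe approximation for general convex constraints with polyhedral uncertainty, which Bertsimas et al. (2023) extend. Roos et al. apply it to quadratic, sum-of-max, sum-of-max squared and geometric programming constraints, and test it on boxes. They note that little is known about its approximation power. Robust geometric programming is hard in general (Chassein and Goerigk, 2019), and other approximations for it are given by Hsiung et al. (2008) and Saab et al. (2018). We know of no guarantee for it that is independent of $L$ and subpolynomial in the number of terms.

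In this paper, we use a feature that these four examples share when the maxima have two arguments. Each is an affine function plus a sum of $p$ terms $\varphi(a_j^\top\zeta+b_j)$. For box uncertainty we show that one index $\chi_\varphi(p)$ governs all constraints of this form.

- Quadratic decision rules have conservativeness at most $12\chi_\varphi(p)$ (Theorem 1).
- Under a standard complexity hypothesis, no polynomial method does better, apart from a constant factor and the replacement of $p$ by a power of $p$ (Theorem 2).
- Unless P = NP, we characterize the functions $\varphi$ that admit a constant factor (Theorem 3).

| Constraint | $\varphi(z)$ | Order of $\chi_\varphi(p)$ |
|---|---|---|
| Quadratic | $z^2$ | $1$ |
| Geometric programming | $e^z$ | $\log p/\log\log p$ |
| Sum-of-max squared | $\max\{z,0\}^2$ | $p^{1/4}$ |
| Sum-of-max | $\max\{z,0\}$ | $p^{1/3}$ |

For geometric programming the two bounds match up to a constant that depends on the permitted running time. By comparison, the approximation of Roos et al. can lose a factor $\sqrt{p/2}$ on these constraints. For the last two rows we show that a power of $p$ is necessary, but we do not determine the best exponent.

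The formulation we analyze is not new. Quadratic rules and semidefinite approximations for sums of maxima appear in Gorissen and Den Hertog (2013) and Ardestani-Jaafari and Delage (2016). Our contribution is the guarantee and the lower bound.

The closest analytical work concerns operator norms, which correspond to $\varphi(z)=|z|^q$ and $b_j=0$. Theorem 1 is related to the interpolation bounds of Steinberg (2005). Our reduction uses two ideas of Bhaskara and Vijayaraghavan (2011): a gadget that equalizes magnitudes, and tensor powers. We take the order of the power linear in the instance size, as in birthday repetition (Aaronson et al., 2014; Manurangsi and Raghavendra, 2017). Bhattiprolu et al. (2021) relate the approximability of norms to type and cotype, and Hopkins and Tiegel (2026) give recent algorithms for $2\to q$ norms. These works treat homogeneous objectives. Here the nominal arguments $b_j$ vary, and this matters in both directions.

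Section 2 gives the approximation and its guarantee. Section 3 proves the lower bounds, and Section 4 treats the four examples.

**Notation.** Throughout, $\varphi:\mathbb R\to\mathbb R$ is convex with conjugate $\varphi^*$. Its second difference at $b$ is

$$\Delta_b(s)=\varphi(b+s)+\varphi(b-s)-2\varphi(b).$$

This function is even and convex and vanishes at zero. Hence it is nondecreasing for $s\ge0$, and

$$\Delta_b(\lambda s)\ge\lambda\Delta_b(s)\qquad(\lambda\ge1).\tag{1}$$

If $\mu$ is the measure $\varphi''$, then for $s\ge0$

$$\Delta_b(s)=\int(s-|z-b|)_+\,d\mu(z)=\int_0^s\mu\big((b-u,b+u)\big)\,du.\tag{2}$$

## 2 The Robust Counterpart

### 2.1 Reformulation to ARO

We consider the constraint

$$F(\zeta):=c^\top\zeta+\sum_{j=1}^p\varphi(a_j^\top\zeta+b_j)\le t\qquad\forall\zeta\in U.\tag{P}$$

The data $a_j,c\in\mathbb R^L$ and $b_j,t\in\mathbb R$ may be arbitrary affine functions of the decision variables. The uncertainty set is

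$$U=\{\zeta\in\mathbb R^L\mid\zeta^\top E_i\zeta\le1,\ i=1,\dots,M\},\qquad E_i\succeq0,\quad\sum_iE_i\succ0.$$

This covers ellipsoids and polytopes given by pairs of opposite inequalities. The *box* is $[-1,1]^L$, for which $E_i=e_ie_i^\top$.

A condition on the data is a *safe approximation* if it implies (P). It has *conservativeness* at most $\rho\ge1$ if, in addition, it holds whenever (P) holds with $U$ replaced by $\rho U$. Optimizing under it then gives a robustly feasible solution that is at least as good as the exact robust optimum for $\rho U$.

Let $\mathcal C$ be the cone of polynomials $q$ of degree at most two for which some $\nu\in\mathbb R^M_+$ satisfies

$$q(\zeta)+\sum_i\nu_i(\zeta^\top E_i\zeta-1)\ge0\qquad\forall\zeta\in\mathbb R^L.$$

This is a linear matrix inequality of order $L+1$. Members of $\mathcal C$ are nonnegative on $U$. Conversely, every *convex* $q$ that is nonnegative on $U$ lies in $\mathcal C$, by Lagrangian duality with the Slater point $\zeta=0$.

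Introducing an adjustable upper bound on each term turns (P) into an adjustable robust optimization (ARO) problem. We restrict these bounds to quadratic polynomials $q_1,\dots,q_p$ and require

$$\begin{cases}t-c^\top\zeta-\sum_jq_j(\zeta)\in\mathcal C,\\[2pt] q_j(\zeta)-\omega(a_j^\top\zeta+b_j)+\varphi^*(\omega)\in\mathcal C&\forall\omega\in\operatorname{dom}\varphi^*,\ j=1,\dots,p.\end{cases}\tag{Q}$$

This system is jointly convex in the data and the $q_j$. It is safe because $\varphi=\varphi^{**}$.

### 2.2 Safe Approximation

**Definition.** For real $P\ge1$, the *index* $\chi_\varphi(P)$ is the least $\chi\ge1$ such that

$$\Big(\frac\sigma s\Big)^2\Delta_b(s)\le\Delta_b(\chi\sigma)+\frac{\Delta_b(\chi s)}P\qquad\forall b\in\mathbb R,\ 0<\sigma\le s.\tag{3}$$

The inequality has the following meaning. A bound based on second moments cannot distinguish a deviation of size $\sigma$ from one of size $s$ that occurs with probability $(\sigma/s)^2$. This gives the left-hand side. An actual scenario can produce deviations comparable to $\sigma$ across the terms, or a deviation $s$ in a single term. These give the two terms on the right.

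The index is nondecreasing in $P$, and

$$\chi_\varphi(P)\le P^{1/3}.\tag{4}$$

To see this, put $\chi=P^{1/3}$. If $\chi\sigma\ge s$, the first term on the right of (3) suffices. Otherwise $(\sigma/s)^2\le\chi/P$, and the second term suffices by (1).

Define $\mathcal X=\{X\succeq0\mid\operatorname{tr}(E_iX)\le1\ \forall i\}$. Put $K=2$ if $U$ is the box, and $K=\sqrt{\pi/2}\,(1+\sqrt{2\ln M})$ otherwise.

**Lemma 1.** *Let $\psi_1,\dots,\psi_p:\mathbb R\to\mathbb R$ be even and convex, let $X\in\mathcal X$, and put $\sigma_j=(a_j^\top Xa_j)^{1/2}$. Then some $\zeta\in U$ satisfies $\sum_j\psi_j(a_j^\top\zeta)\ge\sum_j\psi_j(\sigma_j/K)$.*

*Proof.* Choose subgradients $w_j\ge0$ of $\psi_j$ at $\sigma_j/K$. By the subgradient inequality it suffices to show

$$\sum_jw_j\sigma_j\le K\max_{\zeta\in U}\sum_jw_j|a_j^\top\zeta|.$$

For the box, $X$ is the Gram matrix of vectors $u_l$ of length at most one, and $\sigma_j=\|\sum_la_{jl}u_l\|_2$. The claim is then Grothendieck's inequality for the matrix $(w_ja_{jl})$, whose constant is below 2 (Krivine, 1979).

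In general, let $\xi$ be centered Gaussian with covariance $X$, so that $\mathbb E|a_j^\top\xi|=\sqrt{2/\pi}\,\sigma_j$. The gauge of $U$ at $\xi$ is $\max_i\|E_i^{1/2}\xi\|_2$. Each of these $M$ norms has mean at most one and is a 1-Lipschitz function of a standard Gaussian vector. The expected gauge is therefore at most $1+\sqrt{2\ln M}$, and the claim follows by homogeneity. □

**Theorem 1.** *The safe approximation (Q) has conservativeness at most $(4K+4)\chi_\varphi(p)$. For the box this is $12\chi_\varphi(p)$.*

*Proof.* Write $\chi=\chi_\varphi(p)$, $C=4K+4$ and $\rho=C\chi$. Suppose that $F\le t$ on $\rho U$. Choose $\omega_j\in\partial\varphi(b_j)$ and define

$$\tau=t-F(0)\ge0,\qquad g=c+\sum_j\omega_ja_j,\qquad r_j=\max_{\zeta\in U}|a_j^\top\zeta|,\qquad\Delta_j=\Delta_{b_j}.$$

The subgradient inequality and the bound $F(\rho\zeta)+F(-\rho\zeta)\le2t$ give

$$g^\top\zeta\le\frac\tau\rho,\qquad\sum_j\Delta_j(\rho\,a_j^\top\zeta)\le2\tau\qquad\forall\zeta\in U.\tag{5}$$

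For $\gamma_j\ge0$, let $\alpha_j(\gamma_j)=\max_{0\le s\le r_j}\{\Delta_j(s)-\gamma_js^2\}$ and

$$q_j(\zeta)=\varphi(b_j)+\omega_ja_j^\top\zeta+\alpha_j(\gamma_j)+\gamma_j(a_j^\top\zeta)^2.$$

Since $\varphi(b_j+s)-\varphi(b_j)-\omega_js\le\Delta_j(s)$, the convex function $q_j$ majorizes the $j$-th term on $U$. So the second line of (Q) holds for every $\gamma\ge0$. It remains to choose $\gamma$. Consider

$$\Phi(\gamma,X)=\sum_j\big(\alpha_j(\gamma_j)+\gamma_j\,a_j^\top Xa_j\big).$$

Fix $X\in\mathcal X$ and let $\sigma_j$ be as in Lemma 1. By (1), (5) and Lemma 1,

$$\sum_j\Delta_j(\chi\sigma_j)\le\frac KC\sum_j\Delta_j(\rho\sigma_j/K)\le\frac{2K\tau}C,\qquad\Delta_j(\chi r_j)\le\frac{\Delta_j(\rho r_j)}C\le\frac{2\tau}C.$$

If $\sigma_j>0$, take $\gamma_j=\max_{\sigma_j\le s\le r_j}\Delta_j(s)/s^2$, with the value zero if the range is empty. Then $\alpha_j(\gamma_j)\le\Delta_j(\sigma_j)\le\Delta_j(\chi\sigma_j)$, and (3) gives

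$$\gamma_j\sigma_j^2\le\Delta_j(\chi\sigma_j)+\Delta_j(\chi r_j)/p.$$

If $\sigma_j=0$, the $j$-th summand of $\Phi$ tends to zero as $\gamma_j\to\infty$. Summing over $j$ yields

$$\inf_{\gamma\ge0}\Phi(\gamma,X)\le(4K+2)\tau/C.$$

The function $\Phi$ is continuous, convex in $\gamma$ and affine in $X$, and $\mathcal X$ is convex and compact. If $\tau>0$, the minimax theorem therefore gives a single $\gamma\ge0$ with

$$\max_{X\in\mathcal X}\Phi(\gamma,X)\le(4K+3)\tau/C=\tau-\tau/C.\tag{6}$$

If $\tau=0$, then every $\Delta_j(r_j)$ vanishes and $\gamma=0$ satisfies (6).

With $G=\sum_j\gamma_ja_ja_j^\top$ we have

$$t-c^\top\zeta-\sum_jq_j(\zeta)=\Big(\frac\tau C-g^\top\zeta\Big)+\Big(\tau-\frac\tau C-\sum_j\alpha_j(\gamma_j)-\zeta^\top G\zeta\Big).$$

The first bracket is affine and nonnegative on $U$, so it lies in $\mathcal C$. Semidefinite duality gives $\nu\ge0$ with $\sum_i\nu_iE_i\succeq G$ and $\sum_i\nu_i=\max_{X\in\mathcal X}\operatorname{tr}(GX)$. By (6), this $\nu$ places the second bracket in $\mathcal C$. □

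The proof also allows a different function $\varphi_j$ in each term, with the largest of their indices. By (4), every such constraint has conservativeness at most $12p^{1/3}$ on the box.

### 2.3 Finite Formulations

If $\varphi$ is piecewise linear, it suffices to impose (Q) for the slopes of its pieces. The result is a semidefinite program of polynomial size.

For other functions we allow a tolerance $\varepsilon>0$. Suppose the arguments $a_j^\top\zeta+b_j$, $\zeta\in U$, are restricted to $[-B,B]$, which is a convex condition on the data. Let $\Lambda$ bound the slopes of $\varphi$ there. Tangents at $O(1+pB\Lambda/\varepsilon)$ equally spaced points approximate $\varphi$ within $\varepsilon/p$. Keep only their slopes in (Q), and replace $t$ by $t-\varepsilon$.

The resulting semidefinite program is safe. With $\rho$ as in Theorem 1, it accepts all data in this range that satisfy $F\le t-\varepsilon$ on $\rho U$.

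## 3 Limits of Approximation

In this section $U$ is the box. A *test* with conservativeness $\rho$ accepts all data that satisfy (P) on $\rho U$ and rejects all data that violate it on $U$. A safe approximation that can be solved efficiently yields an efficient test, by fixing the decision variables.

Call a 3-CNF formula *$\eta$-far* if every assignment violates at least a fraction $\eta$ of its clauses. For some $\eta>0$ it is NP-hard to distinguish satisfiable from $\eta$-far formulas (Arora et al., 1998). The *Gap Exponential Time Hypothesis* (Gap-ETH) states that, for some $\eta,c_0>0$, this cannot be done in time $2^{c_0m}$ for formulas with $m$ clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017). Its nonuniform version says the same about circuits of that size.

### 3.1 The Reduction

The reduction has a part that depends only on $\varphi$ and a part that depends only on the formula.

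Call $(\beta,s)$ a *$(\rho,P)$-witness* if $s>0$, $\delta:=\Delta_\beta(s)>0$, and

$$\Delta_\beta(\rho su)\le\delta\Big(\frac{u^2}8+P^3u^4\Big)\qquad\forall u\in[-1,1].\tag{7}$$

**Lemma 2.** *Suppose that $(b,\sigma,s_0)$ violates (3) for some $\chi\ge1$. Then $(\beta,2s_0)$ is a $(\chi/24,P)$-witness for some $\beta$. If $\Delta_b(x)/x^2$ is nondecreasing on $(0,\chi\sigma]$, one can take $\beta=b$.*

*Proof.* Put $\delta_0=\Delta_b(s_0)$ and $h=\chi\sigma$. The violation implies $\delta_0>0$ and

$$h<s_0,\qquad\frac{\Delta_b(h)}{h^2}<\frac{\delta_0}{(\chi s_0)^2},\qquad\Delta_b(\chi s_0)<P\delta_0,\qquad\frac\sigma{s_0}>P^{-1/2}.$$

The last inequality uses $\Delta_b(\chi s_0)\ge\delta_0$.

We first move to a nearby point at which the curvature is small on all smaller scales. Let $\mu_0$ be the restriction of $\varphi''$ to $[b-h/2,b+h/2]$. By (2), its mass $m_0$ is at most $2\Delta_b(h)/h$. The Hardy–Littlewood maximal inequality states that, for $\lambda>0$, the set

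$$\{\beta\mid\mu_0((\beta-u,\beta+u))>2u\lambda\text{ for some }u>0\}$$

has length at most $3m_0/\lambda$. For $\lambda=8m_0/h$ this is less than $h/2$, so some $\beta\in[b-h/4,b+h/4]$ lies outside the set. If $m_0=0$, take $\beta=b$. By (2),

$$\Delta_\beta(x)\le\lambda x^2\le\frac{16\delta_0x^2}{(\chi s_0)^2}\qquad(0\le x\le h/4).\tag{8}$$

Under the monotonicity assumption, $\beta=b$ satisfies the outer inequality of (8) directly.

Let $s=2s_0$ and $\rho=\chi/24$. Formula (2) gives $\Delta_\beta(x)\le\Delta_b(x+h/4)$ for $x\ge0$, and likewise with $b$ and $\beta$ exchanged. In particular, $\delta=\Delta_\beta(2s_0)\ge\delta_0$.

Now take $u\in[0,1]$ and $x=\rho su=\chi s_0u/12$. If $u\le3\sigma/s_0$, then $x\le h/4$, and (8) gives $\Delta_\beta(x)\le\delta_0u^2/9$. Otherwise $u>P^{-1/2}$. Since $x+h/4\le\chi s_0$, we then have $\Delta_\beta(x)\le P\delta_0\le P^3\delta_0u^4$. □

The second part is proved in Appendix A.

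**Lemma 3.** *For every $\eta>0$ there are $\theta\in(0,1)$ and $C_0$ with the following property. For integers $m,\ell\ge1$ there is an integer $N$ with $m\le N\le(C_0(1+m/\ell))^\ell$. Put $p=4\cdot3^\ell N$. From a 3-CNF formula with $m$ clauses one can construct, in time polynomial in $p$, vectors $v_1,\dots,v_{p/2}\in4^{-\ell}\mathbb Z^N$ with $\|v_i\|_1\le1$ such that:*

1. *$\sum_i(v_i^\top\zeta)^2\le2N$ for all $\zeta\in[-1,1]^N$;*
2. *if the formula is satisfiable, some $\zeta\in[-1,1]^N$ has $|v_i^\top\zeta|=1$ for at least $N$ indices $i$;*
3. *if the formula is $\eta$-far, then $\sum_i(v_i^\top\zeta)^4\le2N(1-\theta)^\ell$ for all $\zeta\in[-1,1]^N$.*

**Proposition 1.** *Let $(\beta,s)$ be a $(\rho,P)$-witness and suppose $P^3(1-\theta)^\ell\le1/8$. With the vectors of Lemma 3, define*

$$F(\zeta)=\sum_{i=1}^{p/2}\big[\varphi(\beta+s\,v_i^\top\zeta)+\varphi(\beta-s\,v_i^\top\zeta)\big],\qquad t=p\,\varphi(\beta)+\tfrac34N\delta.$$

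*If the formula is satisfiable, then $\max_UF\ge t+N\delta/4$. If it is $\eta$-far, then $\max_{\rho U}F\le t-N\delta/4$.*

*Proof.* We have $F(\zeta)=p\,\varphi(\beta)+\sum_i\Delta_\beta(s\,v_i^\top\zeta)$, and every summand is nonnegative. The first claim follows from property 2. For the second, (7) and properties 1 and 3 give, for $\zeta\in U$,

$$\sum_i\Delta_\beta(\rho s\,v_i^\top\zeta)\le\delta\Big(\frac{2N}8+2NP^3(1-\theta)^\ell\Big)\le\frac{N\delta}2.\qquad\square$$

### 3.2 A Lower Bound for Every Convex Function

An arbitrary $\varphi$ need not be computable, so we give the test extra power. We consider only data with $c=0$, all $b_j=\beta$, and $a_j=\kappa\hat a_j$. Here $L\le p$, and the $\hat a_j$ are integer vectors with entries bounded by $p^2$. A test of size $p^k$ is a Boolean circuit of that size which reads the $\hat a_j$. It may depend in any way on $\varphi,p,L$ and the real numbers $\beta,\kappa,t$.

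**Theorem 2.** *Assume nonuniform Gap-ETH. For every $k$ there is $\gamma>0$ such that, for every convex $\varphi$, tests of size $p^k$ cannot have conservativeness at most $\chi_\varphi(p^\gamma)/25$ for all large $p$.*

*Proof.* Let $D\ge2$ be a constant and apply Lemma 3 with $\ell=\lceil m/D\rceil$. Then $\ln p\le C_1\ell\ln D$, where $C_1$ does not depend on $D$. Put

$$\gamma=\frac\theta{6C_1\ln D},\qquad P=p^\gamma.$$

For large $m$ we have $P^3(1-\theta)^\ell\le e^{-\theta\ell/2}\le1/8$.

Suppose the tests exist. Conservativeness is at least one, so $\chi=\frac{24}{25}\chi_\varphi(P)$ satisfies $1\le\chi<\chi_\varphi(P)$. Lemma 2 gives a $(\chi_\varphi(P)/25,P)$-witness. The data of Proposition 1 have the required form with $\kappa=4^{-\ell}s$, and $\beta,\kappa,t$ depend on the formula only through $m$. A test therefore distinguishes satisfiable from $\eta$-far formulas.

Together with the reduction, this gives circuits of size

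$$p^{k+O(1)}\le\exp\big(O(k+1)(m/D+1)\ln D\big).$$

For $D$ large enough in terms of $k$, and then $m$ large, this is below $2^{c_0m}$. □

Nonuniformity is used only to supply $\beta$, $s$ and $t$. If $(\rho,P)$-witnesses and the corresponding $t$ can be computed in polynomial time, the same proof excludes the factor $\rho$ for algorithms under ordinary Gap-ETH. The margin $N\delta/4$ leaves room for rounding and for a tolerance. This applies to all examples in Section 4.

### 3.3 Constant Conservativeness

Consider the condition that, for some $C\ge1$,

$$\frac{\Delta_b(s)}{s^2}\le C\,\frac{\Delta_b(\sigma)}{\sigma^2}\qquad\forall b\in\mathbb R,\ 0<\sigma\le s.\tag{9}$$

Let $\bar\mu_b(s)$ be the average of $\varphi''$ over $(b-s,b+s)$. By (2),

$$\tfrac12\bar\mu_b(s/2)\le\Delta_b(s)/s^2\le2\bar\mu_b(s).$$

Thus (9) says that the average of $\varphi''$ over an interval is at most a constant times its average over any concentric subinterval. This is the $A_1$ condition of Muckenhoupt (1972).

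**Theorem 3.** *Let $U$ be the box. If (9) holds, then (Q) has conservativeness at most $12\sqrt C$ for all $p$ and $L$. If (9) holds for no $C$, then for every constant $\rho\ge1$ it is NP-hard to distinguish rational data that satisfy (P) on $\rho U$ from data that violate it on $U$.*

*Proof.* Assume (9) and put $\chi=\sqrt C$. If $\chi\sigma\le s$, then (9) gives $\Delta_b(\chi\sigma)\ge(\sigma/s)^2\Delta_b(s)$. If $\chi\sigma>s$, the same inequality follows from monotonicity. Hence $\chi_\varphi(p)\le\sqrt C$, and Theorem 1 applies.

Conversely, suppose $\chi_\varphi(P)\le\chi$ for all $P$. Letting $P\to\infty$ in (3) and renaming $\chi\sigma$ as $\sigma$ gives (9) with $C=\chi^2$. So if (9) fails, some $P$ has $\chi_\varphi(P)>24\rho$, and Lemma 2 gives a $(\rho,P)$-witness.

Choose a constant $\ell$ with $P^3(1-\theta)^\ell\le1/8$. Then $p$ is polynomial in $m$, and Proposition 1 is a polynomial reduction. The ratio $p/N$ is constant, and all arguments of $\varphi$ lie in a fixed interval. By continuity we may replace $\beta,s,\varphi(\beta),\delta$ by fixed rational numbers and keep a positive margin in both cases. □

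For example, $|z|^q$ satisfies (9) for $1<q\le2$. The functions $|z|$, $|z|^q$ with $q>2$, $\ln(1+e^z)$ and the Huber function do not.

## 4 Theoretical Applications

In this section $U$ is again the box.

### 4.1 Quadratic Programming

For $\varphi(z)=z^2$ we have $\Delta_b(s)=2s^2$, so $\chi_\varphi\equiv1$. Theorem 1 recovers the known fact that a constant factor is attainable, with a worse constant.

### 4.2 Sum-of-Max Constraints

A maximum of two affine functions is an affine function plus a term with $\varphi(z)=\max\{z,0\}$. For this function $\Delta_b(s)=(s-|b|)_+$. The triple $(b,\sigma,s)=(-1,1/\chi,2)$ violates (3) when $8\chi^3\le P$. Together with (4), this gives

$$\tfrac12P^{1/3}\le\chi_\varphi(P)\le P^{1/3}.$$

Thus (Q) is a finite semidefinite program with conservativeness at most $12p^{1/3}$. Under Gap-ETH, every polynomial-time test loses a positive power of $p$. The lower bound also covers maxima with more arguments, but the upper bound is proved only for two.

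### 4.3 Sum-of-Max Squared

Let $\varphi(z)=\max\{z,0\}^2$. For $b>0$ we have $s^2\le\Delta_b(s)\le2s^2$, so $\chi=\sqrt2$ suffices in (3). For $b\le0$ we have $\Delta_b(s)=(s-|b|)_+^2$, which satisfies $\Delta_b(\chi s)\ge\chi^2\Delta_b(s)$. The argument for (4) then shows that $\chi=P^{1/4}$ suffices. The triple $(-1,1/\chi,2)$ violates (3) when $16\chi^4\le P$. Hence

$$\tfrac12P^{1/4}\le\chi_\varphi(P)\le\max\{\sqrt2,P^{1/4}\}.$$

Again a power of $p$ is sufficient and, under Gap-ETH, necessary.

### 4.4 Geometric Programming

A robust geometric programming constraint reads

$$\ln\sum_{j=1}^p\exp(a_j^\top\zeta+b_j)\le0\qquad\forall\zeta\in U.\tag{10}$$

This is (P) with $\varphi=\exp$, $c=0$ and $t=1$. A direct choice of the rules $q_j$ gives better constants than Theorem 1. Write $\psi(s)=e^s-1-s$.

**Theorem 4.** *For (10) on the box, (Q) has conservativeness at most $\rho$ whenever $\rho,R\ge2$ satisfy*

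$$\frac1\rho+\frac{\pi\,\psi(R)}{R^2\rho^2}+\frac{p\,\psi(R)}{\cosh(\rho R)-1}\le1.\tag{11}$$

*In particular, for every $L$ it is at most $3.7$ if $p\le10^3$, at most $4.8$ if $p\le10^6$, and at most $(\frac12+o(1))\ln p/\ln\ln p$ as $p\to\infty$.*

*Under Gap-ETH, for every $k$ there is $c_k>0$ such that no test whose running time is the $k$-th power of the input length has conservativeness at most $c_k\ln p/\ln\ln p$ for all large $p$.*

*Proof.* Suppose (10) holds on $\rho U$. Put $w_j=e^{b_j}$, $\tau=1-\sum_jw_j$, $s_j=a_j^\top\zeta$ and $r_j=\|a_j\|_1$. By (5),

$$\sum_jw_js_j\le\tau/\rho,\qquad\sum_jw_j(\cosh(\rho s_j)-1)\le\tau\qquad\forall\zeta\in U.$$

Hence $\sum_jw_js_j^2\le2\tau/\rho^2$ on $U$, and $w_j\le\tau/(\cosh(\rho r_j)-1)$ whenever $r_j>0$. Choose

$$q_j=\begin{cases}w_j\big(1+s_j+\psi(R)s_j^2/R^2\big)&\text{if }r_j\le R,\\ w_j\big(1+s_j+\psi(r_j)\big)&\text{if }r_j>R.\end{cases}$$

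These are convex majorants on $U$, because $\psi(s)\le\psi(|s|)$ and $\psi(s)/s^2$ is increasing for $s>0$.

We bound the three contributions to $\sum_j(q_j-w_j)$ by certificates in $\mathcal C$.

- The linear part is at most $\tau/\rho$.
- On the box, the semidefinite bound for a convex quadratic form is at most $\pi/2$ times its maximum (Nesterov, 1998). The quadratic part therefore costs at most $\tau\pi\psi(R)/(R^2\rho^2)$.
- For $r\ge2$ we have $\psi'(r)/\psi(r)<2\le\rho\coth(\rho r/2)$, so $\psi(r)/(\cosh(\rho r)-1)$ is decreasing. The constant part therefore costs at most $\tau p\psi(R)/(\cosh(\rho R)-1)$.

By (11), the total is at most $\tau$, so (Q) holds. The numerical claims follow with $R=3.4$ and $R=4.2$, and the asymptotic claim with $R=2\ln\rho$.

For the lower bound, take

$$\chi=\Big\lfloor\frac{\ln P}{4\ln\ln P}\Big\rfloor,\qquad b=0,\qquad\sigma=1/\chi,\qquad s=\lceil3\ln\chi\rceil.$$

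The left-hand side of (3) is at least $(\chi^3-2)/(\chi s)^2$, which tends to infinity with $P$. For large $P$ we have $\chi s\le\ln P$, so the right-hand side is below 3. Since $\Delta_0(x)/x^2$ is increasing, Lemma 2 gives the explicit $(\chi/24,P)$-witness $(0,2s)$.

Now use the proof of Theorem 2 with $P=p^\gamma$. Subtracting $\ln t$ from every $b_j$ brings the constraint into the form (10). Its margin is at least of order $1/p$, so the data can be rounded to $O(\log p)$ bits per entry. □

The proof also shows that $\chi_{\exp}(P)$ is at least of order $\ln P/\ln\ln P$. For the reverse bound, the first term of (3) suffices if $s\le\ln\chi$. Otherwise $\Delta_b(\chi s)\ge e^{(\chi-1)s}\Delta_b(s)$, and the second term suffices once $(\chi-1)\ln\chi\ge\ln P$.

No restriction on the range of the data is needed for a finite formulation of (10). Let $0<\varepsilon<1$. Replace $t$ by $1-\varepsilon$, and keep the slope $0$ and the slopes $e^z$ for $z=0,-\sqrt\varepsilon,-2\sqrt\varepsilon,\dots$, until $z\le\ln(\varepsilon/(2p))$. The slopes $0$ and $1$ force all arguments to be nonpositive. For $z\le0$, the largest retained affine minorant is at least $(1-\varepsilon/2)e^z-\varepsilon/(2p)$. The program is therefore safe, with $O(\varepsilon^{-1/2}\ln(2p/\varepsilon))$ matrix inequalities per term. The lower bound of Theorem 4 remains valid for tolerance $\varepsilon=p^{-2}$, so the two bounds apply to the same class of methods.

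We close by comparing with the earlier approximation.

**Proposition 2.** *Let $L$ be a power of two and $p=2L$. Applied to (10) with the standard description of the box, Theorem 3 of Roos et al. (2019) has conservativeness at least $\sqrt L$.*

*Proof.* Let $f$ be the log-sum-exp function and let $A_l$ be the columns of the matrix with rows $a_j^\top$. That approximation asks for weights $\lambda_0,\dots,\lambda_L\ge0$ summing to one, and vectors $y_l$, such that

$$\lambda_0f\Big(\frac{b+\sum_ly_l}{\lambda_0}\Big)+\sum_{l=1}^L\max_\pm\lambda_lf\Big(\frac{\pm A_l-y_l}{\lambda_l}\Big)\le0.$$

Let $A$ consist of the blocks $\alpha H$ and $-\alpha H$, where $H$ is a Hadamard matrix and $\alpha>0$ is small. Put $b_j=-\ln p-\tau$. Then (10) holds on $\rho U$ for some $\tau=\rho^2L\alpha^2/2+O(\alpha^4)$.

For a probability vector $w$ we have $\lambda f(z/\lambda)\ge w^\top z-\lambda\sum_jw_j\ln w_j$. Use the uniform vector in the first term. In term $l$, use $w=(\mathbf 1\pm LA_l)/p$ and average over the two signs. These vectors have entropy $\ln p-L^2\alpha^2/2+O(\alpha^4)$. The $y_l$ cancel in the sum, leaving $\tau\ge L^2\alpha^2/2-O(\alpha^4)$. Letting $\alpha\to0$ gives $\rho^2\ge L$. □

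## 5 Conclusions

For separable convex inequalities under box uncertainty, the attainable conservativeness is governed by one scalar inequality on the function $\varphi$. Quadratic decision rules attain the resulting index up to a constant. Under nonuniform Gap-ETH, no polynomial method improves on it beyond a constant and a polynomial change in the number of terms. This determines the order for geometric programming and separates it from quadratic and from sum-of-max constraints.

Several questions remain. The best exponents for the two sum-of-max classes are open. Theorem 1 extends to symmetric polytopes and intersections of ellipsoids, but we prove lower bounds only for the box. Finally, for smooth $\varphi$ our finite formulations are polynomial in $1/\varepsilon$, and we have not tested them numerically.

## A Proof of Lemma 3

**Step 1: balance equations.** We use a standard reduction to one-in-three satisfiability (cf. Schaefer, 1978). Encode true and false by $+1$ and $-1$. Introduce one global variable $T$, and four new variables $y_1,\dots,y_4$ for each clause $l_1\vee l_2\vee l_3$. Replace the clause by

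$$-l_1+y_1+y_2+T=0,\qquad l_2+y_2+y_3+T=0,\qquad-l_3+y_3+y_4+T=0.$$

Flipping all signs preserves these equations, so we may assume $T=1$. They can then be solved in signs exactly when the clause is true. If the formula is $\eta$-far, every sign assignment thus violates at least $\eta m$ of the $3m$ equations.

Each equation has four *slots*, each holding a variable or its negative. For a real vector $x$ of variable values, let $X_u$ be the value in slot $u$. Write $\mathbb E$ for the average over the $12m$ slots.

**Step 2: a base matrix.** Put a $d$-regular expander on the slots, with $d$ constant. Such graphs can be constructed in polynomial time for every number of vertices (see Dinur, 2007). There is a constant $\lambda>0$ such that, for every function $Y$ on the slots, the average of $(Y_u-Y_v)^2$ over the $12dm$ directed edges is at least $\lambda\operatorname{Var}Y$.

Define a matrix $B$ with the following rows.

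- For each directed edge $(u,v)$, take the two forms $(X_u\pm X_v)/2$.
- For each equation with slot values $X_1,\dots,X_4$, take the three forms

$$\tfrac14(X_1+X_2-X_3-X_4),\qquad\tfrac14(X_1-X_2+X_3-X_4),\qquad\tfrac14(X_1-X_2-X_3+X_4).$$

There are $V=3m+12dm$ groups and $n\le3V$ rows. Each row has entries in $\frac14\mathbb Z$ and $\ell_1$-norm at most one. At a sign vector that solves all equations, exactly one row in each group has absolute value one, and the others vanish.

For an equation $e$, let $M_k(e)$ be the average of the $k$-th powers of its four slot values. The squares of its three rows sum to $M_2-M_1^2$. Their fourth powers therefore sum to at most $(M_2-M_1^2)^2\le M_4-M_2M_1^2$. For an edge, the squares sum to $(X_u^2+X_v^2)/2$, and the fourth powers sum to $(X_u^4+X_v^4)/2-\frac38(X_u^2-X_v^2)^2$. Hence

$$\|Bx\|_2^2\le V\,\mathbb EX^2,\qquad\|Bx\|_4^4\le V\,\mathbb EX^4-\sum_eM_2(e)M_1(e)^2-\frac38\sum_{(u,v)}(X_u^2-X_v^2)^2.\tag{12}$$

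We claim that for some $\theta=\theta(\eta)>0$, every $\eta$-far formula has

$$\|Bx\|_4^4\le(1-\theta)V\,\mathbb EX^4\qquad\forall x.\tag{13}$$

Suppose $x$ violates (13), and scale it so that $\mathbb EX^4=1$. Both subtracted sums in (12) are then $O(\theta m)$. Expansion gives $\operatorname{Var}(X^2)=O(\theta)$, so $\mathbb EX^2=1-O(\theta)$ and

$$\mathbb E(|X|-1)^2\le\mathbb E(X^2-1)^2=O(\theta).$$

Round each variable to its sign, with zero rounded to $+1$. In all but $O(\theta m)$ equations, every slot moves by at most $1/4$. At least $(\eta-O(\theta))m$ of these equations are violated after rounding. Each of them has $|M_1|\ge1/4$ and $M_2\ge9/16$ before rounding. The first subtracted sum is therefore at least $\frac9{256}(\eta-O(\theta))m$. For small $\theta$ this is a contradiction, which proves (13).

**Step 3: a symmetric tensor power.** Put $N=\binom{n+\ell-1}{\ell}$. Since $m\le n=O(m)$, it satisfies the stated bounds. For each multiset $I$ of $\ell$ rows, expand

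$$\prod_{i\in I}(B_ix)=\sum_Ja_{IJ}\,x^J,$$

where $J$ ranges over multisets of $\ell$ variables. There are at most $n$ variables, so there are at most $N$ such $J$. After padding with zeros, $a_I\in4^{-\ell}\mathbb Z^N$ and $\|a_I\|_1\le1$. Let $w_I$ be the number of orderings of $I$ divided by $V^\ell$. Then $\sum_Iw_I=(n/V)^\ell\le3^\ell$.

A vector $\zeta\in[-1,1]^N$ defines a symmetric tensor $Z$ by $Z_{j_1\dots j_\ell}=\zeta_{\{j_1,\dots,j_\ell\}}$. The entry of $B^{\otimes\ell}Z$ at any ordering of $I$ equals $a_I^\top\zeta$. Apply the first inequality of (12), or (13), to each of the $\ell$ tensor indices in turn. Since all entries of $Z$ lie in $[-1,1]$, this gives

$$\sum_Iw_I(a_I^\top\zeta)^2\le1,\qquad\text{and for $\eta$-far formulas}\qquad\sum_Iw_I(a_I^\top\zeta)^4\le(1-\theta)^\ell.$$

If $x$ is a sign vector that solves all equations, take $\zeta_J=x^J$. Exactly $V^\ell$ ordered tuples of rows then give a product of absolute value one. So the multisets with $|a_I^\top\zeta|=1$ have total weight one.

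Finally, list each $a_I$ exactly $\lfloor2Nw_I\rfloor$ times, and add zero vectors until there are $2\cdot3^\ell N=p/2$ vectors. Properties 1 and 3 follow at once. Rounding down loses at most $N$ copies in total, so at least $2N-N=N$ vectors remain for property 2. Every polynomial in the construction has at most $N$ monomials, so the construction takes time polynomial in $p$. □
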